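\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}
\DeclareMathOperator*{\argmin}{argmin}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem*{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Ncal}{\mathcal{N}}
\newcommand{\Ecal}{\mathcal{E}}
\newcommand{\Scal}{\mathcal{S}}
\newcommand{\Tik}{T_{\mathrm{Tik}}}
\newcommand{\CM}{T_{\mathrm{CM}}}
\newcommand{\nd}{\mathsf{n}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{What regularized data reveal: a computational separation\\ in operator learning for inverse problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
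\maketitle

\begin{abstract}
Data-regularized operator learning (DaROL) trains a model on the outputs of a regularized solver instead of the true parameters, in the expectation that a smoother target is easier to learn. We prove that regularizing the data can turn an intractable training problem into a tractable one, for a reason unrelated to smoothness. Consider a linear inverse problem with $d$ measurements and an unknown mixture of $k$ Gaussians as prior. We give a polynomial-time algorithm that, from $n$ Tikhonov regularized pairs, reproduces the regularized inverse exactly at a new measurement with probability at least $1-k(d+2)/(n+1)$. The components may overlap arbitrarily, and the rate is optimal. The algorithm tolerates small solver errors and extends to injective nonlinear forward maps with injective derivative. After a simple randomization of the penalty, it learns the Bayes-optimal inverse. In contrast, under a standard lattice assumption, there are mixture priors for which no polynomial-time learner trained on the true parameters beats the zero map. Posterior-mean labels lie strictly in between: they suffice when the components can be told apart from a measurement, but not in general, at any polynomial accuracy.
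\end{abstract}

\section{Introduction}
An inverse problem asks for a parameter $a\in\R^{d_a}$, such as an image or a PDE coefficient, given a measurement
\begin{equation}\label{eq:model}
m=f(a)+\xi,\qquad \xi\sim\Ncal(0,I_d).
\end{equation}
Here $f$ is the discretized forward map, and the noise is whitened and independent of $a$. Operator learning replaces the repeated solution of such problems by a model $\phi:m\mapsto a$ fitted to examples; see \citet{NY} for a survey. The usual examples are the \emph{implicit} pairs $(m_i,a_i)$, labelled by the parameter that produced the measurement. \citet{CWY} proposed to label $m_i$ by a Tikhonov minimizer or a posterior mean instead, and called this data-regularized operator learning (DaROL). They studied the Lipschitz continuity of the regularized inverse, derived an error bound for the empirical risk minimizer, and suggested that this regularity makes training easier. They left open whether one can learn effectively from unregularized data.

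Does regularizing the data make anything learnable that was not learnable before? Regularity does not settle this. Lipschitz continuity alone leaves the curse of dimensionality in place \citep{KLM,AMP}. Moreover, implicit labels and posterior-mean labels have the same regression function, so no property of that function distinguishes them. Finally, a bound for the empirical risk minimizer does not say whether a good model can be found in reasonable time.

We answer the question by studying the running time of training. Our setting is the Gaussian mixture prior, a standard model in imaging \citep{ZW,YSM,ARSS}. For linear $f$, its regularized inverses have explicit formulas of polynomial size. Producing the labels and representing the target are therefore both cheap, and only learning remains.

All known general methods for this learning task are exponential in the number $k$ of components or in the dimension. Given samples of the prior, the denoising algorithm of \citet{CKS} takes time $d^{\mathrm{poly}(k/\varepsilon)}$ for well-conditioned components and accuracy $\varepsilon$. Quasi-polynomial time is available for identity covariances \citep{GKL}. Superpolynomial lower bounds are known for density estimation, against statistical queries \citep{DKS} and under lattice assumptions \citep{BRST,GVV}, and also for score estimation \citep{Song}.

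Given Tikhonov labels, the task becomes piecewise affine regression. This is NP-hard in general \citep{Lauer}. Existing methods are exponential in $k$ or $d$ \citep{VMS}, call a nonconvex optimization oracle \citep{BST}, or assume Gaussian inputs independent of the active piece \citep{CLS,DK}. In the theory of distillation, posterior labels are known to reduce variance \citep{Menon}, and computational gains have been obtained from queries to the teacher or access to its internals \citep{Milli,Boix}. DaROL provides only independent samples.

Our starting point is that a regularized label reveals a gradient: the residual $m-f(\hat a)$ is the gradient of the optimal value of the Tikhonov functional. On each affine piece the residual therefore has a symmetric linear part. A piece has of order $d^2$ unknown coefficients, yet this symmetry lets us decide from just \emph{three} samples whether they belong to the same piece.

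The symmetry itself is classical. It is Maxwell--Betti reciprocity in mechanics and the multisecant condition of \citet{Schnabel} in optimization. Reading gradients from optimality conditions is also standard in inverse optimization \citep{KWB}. To our knowledge, its use for clustering, and the resulting guarantees polynomial in both $d$ and $k$, are new. Our lower bounds adapt known lattice reductions, credited in Section~\ref{sec:hard}.

\paragraph{Main Contributions.}
\begin{itemize}
\item \textbf{Polynomial-Time Learning from Tikhonov Data:} The Tikhonov inverse of every mixture penalty is learned in polynomial time, with the optimal failure probability $O(kd/n)$, under any input law with a density (Theorem~\ref{thm:tik}). This extends to nonlinear forward maps, given a solver for a single quadratic penalty, and to inexact labels (Theorem~\ref{thm:robust}).
\item \textbf{Learning the Bayes-Optimal Inverse:} Randomized Tikhonov labels yield the posterior mean of every Gaussian mixture in polynomial time (Theorem~\ref{thm:rand}). Posterior-mean labels yield it when the components overlap little (Theorem~\ref{thm:cm}).
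\item \textbf{Separation of the Training Sets:} For every underdetermined, polynomially conditioned forward matrix, implicit data are intractable even when the overlap is exponentially small, and posterior-mean data are intractable in general (Theorem~\ref{thm:sep}). On the same priors, Tikhonov data give vanishing relative error. The two lower bounds are conditional on Assumption~\ref{ass:clwe}.
\end{itemize}

\paragraph{Organization.} Section~\ref{sec:darol} presents the model, the learner and its guarantees. Section~\ref{sec:hard} states the separation. The longer proofs are in the Appendix.

\paragraph{Notations.} We write $\|\cdot\|$ for the Euclidean and operator norms, $B_r$ for the closed ball of radius $r$ about the origin, and $A^+$ for the pseudoinverse. We put $\|a\|_A=\max\{\|a\|,\|Aa\|\}$. The density of $\Ncal(0,\theta^2)$ is $\nd_\theta$. The letter $c$ without a subscript denotes a positive absolute constant. Throughout, $d,d_a\ge2$.

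\section{DaROL with mixture priors}\label{sec:darol}
\subsection{Preliminaries}
For $j=1,\dots,k$, fix a vector $\nu_j\in\R^{d_a}$, a positive semidefinite matrix $\Sigma_j$ and a number $c_j$. Put $q_j(a)=\frac12\ip{a-\nu_j}{\Sigma_j^+(a-\nu_j)}$ if $a-\nu_j$ lies in the range of $\Sigma_j$, and $q_j(a)=+\infty$ otherwise. Singular matrices $\Sigma_j$ describe union-of-subspaces models.

\begin{definition}[Mixture Tikhonov Inverse]
Let $T_j(m)$ be a minimizer, and $V_j(m)$ the minimum value, of $\frac12\|f(a)-m\|^2+q_j(a)$. Let $\iota(m)$ be the smallest index minimizing $V_j(m)+c_j$; we say that $m$ \emph{selects} this component. Then
\[
\Tik(m):=T_{\iota(m)}(m)\in\argmin_a\Big\{\tfrac12\|f(a)-m\|^2+\min_j\big(q_j(a)+c_j\big)\Big\}.
\]
The regularization parameter is absorbed into $\Sigma_j$ and $c_j$.
\end{definition}

We treat two cases.
\begin{enumerate}
\item[(L)] $f(a)=Aa$ for an arbitrary matrix $A$. With $C_j=I+A\Sigma_jA^\top$,
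\[
T_j(m)=\nu_j+\Sigma_jA^\top C_j^{-1}(m-A\nu_j),\qquad V_j(m)=\tfrac12\ip{m-A\nu_j}{C_j^{-1}(m-A\nu_j)},
\]
and consequently
\begin{equation}\label{eq:residual}
m-AT_j(m)=C_j^{-1}(m-A\nu_j)=\nabla V_j(m).
\end{equation}
\item[(N)] $f$ is $C^2$ and injective, $Df(a)$ is injective for every $a$, and every $\Sigma_j$ is positive definite. We assume access to $f$, to the adjoint $Df^\top$, and to a solver returning a global minimizer for any one given quadratic penalty. The optimality condition reads
\begin{equation}\label{eq:adjoint}
Df(a)^\top(m-f(a))=\nabla q_j(a)\qquad\text{at }a=T_j(m).
\end{equation}
\end{enumerate}

The Bayesian statements concern case (L) with $a\sim\sum_j\pi_j\Ncal(\nu_j,\Sigma_j)$. Let $\varphi_j$ be the density of $\Ncal(A\nu_j,C_j)$. The conditional mean (CM) is
\[
\CM(m)=\E[a\mid m]=\sum_jp_j(m)T_j(m),\qquad p_j(m)=\frac{\pi_j\varphi_j(m)}{\sum_l\pi_l\varphi_l(m)}.
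\]
In this setting we take $c_j=\frac12\log\det C_j-\log\pi_j$. Then $p_j\propto e^{-V_j-c_j}$, so $\iota(m)$ is the most probable component, and
\begin{equation}\label{eq:logodds}
\nabla\log(p_j/p_l)=A(T_j-T_l).
\end{equation}
The \emph{overlap} of the mixture is $\kappa=\E[1-\max_jp_j(m)]$, the smallest possible probability of misidentifying the component from a measurement.

\begin{definition}[Learner]
A learner receives the forward model and $n$ independent training pairs. It is given none of $\nu_j,\Sigma_j,c_j,\pi_j$. It runs in polynomial time if $n$, the training time and the time to evaluate its output $\phi$ are all polynomially bounded.
\end{definition}

This describes the training stage of DaROL, which is kept apart from data generation. For exact labels we count real arithmetic operations; Theorem~\ref{thm:robust} removes this idealization.

\subsection{Four kinds of training data}
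With $m_i=f(a_i)+\xi_i$, we compare
\[
\Scal_{\rm imp}=\{(m_i,a_i)\},\quad
\Scal_{\rm CM}=\{(m_i,\CM(m_i))\},\quad
\Scal_{\rm Tik}=\{(m_i,\Tik(m_i))\},\quad
\Scal_{\rm rand}=\{(m_i,T_{J_i}(m_i))\}.
\]
The first three are those of \citet{CWY}. In the fourth, $J_i$ is drawn with probabilities $p_j(m_i)$. A Tikhonov solver produces these labels if independent standard Gumbel variables are subtracted from the $c_j$ before each solve, as in perturb-and-MAP \citep{PY}. Table~\ref{tab} summarizes the results.

\begin{table}[htp]
\centering
\begin{tabular}{c|c|c|c|c}
Training data & $\Scal_{\rm imp}$ & $\Scal_{\rm CM}$ & $\Scal_{\rm Tik}$ & $\Scal_{\rm rand}$\\ \hline
regression function & $\CM$ & $\CM$ & $\Tik$ & $\CM$\\ \hline
always continuous & yes & yes & no & yes\\ \hline
mixtures with small overlap & hard & polynomial & polynomial & polynomial\\ \hline
all mixtures & hard & hard & polynomial & polynomial
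\end{tabular}
\caption{Cost of learning in case (L). Hardness is conditional on Assumption~\ref{ass:clwe}. For $\Scal_{\rm CM}$ it refers to labels of any polynomial accuracy.}
\label{tab}
\end{table}

\subsection{Proposed method}\label{sec:method}
From each pair $(m_i,\hat a_i)$ we form two vectors $x_i,g_i\in\R^D$:
\[
\begin{array}{lllll}
\text{(L):}& D=d, & x_i=m_i, & g_i=m_i-A\hat a_i, & G_j:=\nabla V_j,\\[2pt]
\text{(N):}& D=d_a, & x_i=\hat a_i, & g_i=Df(\hat a_i)^\top(m_i-f(\hat a_i)), & G_j:=\nabla q_j.
\end{array}
\]
By \eqref{eq:residual} and \eqref{eq:adjoint}, $\hat a_i=T_j(m_i)$ implies $g_i=G_j(x_i)$. Each $G_j$ is affine with symmetric linear part.

\begin{lemma}[Reciprocity]\label{lem:rec}
Let $G_1,G_2,G_3$ be affine maps with symmetric linear parts $S_1,S_2,S_3$, and put
\[
\omega(x,y,z)=\ip{G_1(x)}{y-z}+\ip{G_2(y)}{z-x}+\ip{G_3(z)}{x-y}.
\]
Then $\nabla_z\omega(x,x,z)=G_2(x)-G_1(x)$, and the two cyclic analogues hold. The polynomial $\omega$ vanishes identically if and only if $G_1=G_2=G_3$.
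\end{lemma}
\begin{proof}
We have $\nabla_z\omega=G_2(y)-G_1(x)+S_3(x-y)$, which gives the identity and the ``only if'' part. If the maps coincide, their constant terms cancel in $\omega$. What remains is a sum of three terms of the form $\ip{S_1x}{y}-\ip{S_1y}{x}=0$.
\end{proof}

The learner has one parameter, a threshold $\tau\ge0$. It does not need to know $k$.
\begin{enumerate}
\item \emph{Group.} Join three distinct samples $i,i',i''$ whenever
\[
|\ip{g_i}{x_{i'}-x_{i''}}+\ip{g_{i'}}{x_{i''}-x_i}+\ip{g_{i''}}{x_i-x_{i'}}|\le\tau.
\]
Keep the connected groups with at least $D+1$ samples, and let $K$ be their number.
\item \emph{Interpolate} on the first $D+1$ samples of each kept group $j$. In case (L), let $\hat T_j$ be the affine interpolant of the labels, and put
\[
\hat V_j(m)=\ip{m}{m/2-A\hat T_j(m/2)}.
\]
In case (N), the affine interpolant of the pairs $(x_i,g_i)$ is the gradient of a quadratic with minimum zero. Let $\hat T_j$ and $\hat V_j$ be the minimizer and value that the solver returns for this penalty.
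\item \emph{Gate.} Give the edge $j\to l$ the weight $E_{jl}=\max_{i\in\text{group }j}(\hat V_j(m_i)-\hat V_l(m_i))$. Let $b_l\ge0$ be the largest weight of a walk with at most $K-1$ edges ending at $l$, the empty walk included. Output $\phi(m)=\hat T_j(m)$, where $j$ minimizes the score $\hat V_j(m)+b_j$.
\end{enumerate}
If no group is kept or a step is undefined, output $\phi=0$. The offsets $b_l$ are computed by the Bellman--Ford recursion, so training takes $\mathrm{poly}(n,d,d_a)$ operations. In case (L), $\phi$ is a mixture-of-experts network with affine experts and a quadratic gate. In case (N), training also uses one forward evaluation, one adjoint evaluation and $K$ solver calls per sample, and prediction uses $K$ solver calls.

\subsection{Tikhonov regularized data}
Probabilities below are taken over the training set and an independent test measurement $m$.

\begin{theorem}\label{thm:tik}
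Consider case (L) or (N), and let the measurements be drawn from any law with a density. The learner with $\tau=0$, trained on $\Scal_{\rm Tik}$, satisfies
\[
\Pb\big(\phi(m)\ne\Tik(m)\big)\le\frac{k(D+2)}{n+1}.
\]
Conversely, let $A$ have rank $d<d_a$, and let $n\ge kd$. For every learner, efficient or not, there are a penalty with $k$ components and a law with a density for which this probability is at least $(k-1)d/(4n)$.
\end{theorem}

\begin{remark}
The bound involves no separation, weight, condition number or Lipschitz constant. The true parameters need not follow the mixture, since the noise in \eqref{eq:model} always gives $m$ a density.
\end{remark}

We next allow arbitrary, even adversarial, label errors in case (L). Fix $r\ge1$, $\delta\in(0,1)$, $\Delta\in(0,1]$ and $\eta>0$, and put
\[
\Lambda=\frac{20nkdr}{\delta},\qquad \Delta_{jl}=\max_{m\in B_r}\|A(T_j(m)-T_l(m))\|.
\]
Let $\Ecal$ be the event that
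\begin{enumerate}
\item[(i)] the training and test measurements lie in $B_r$;
\item[(ii)] every label is within $\eta$ of its exact value in $\|\cdot\|_A$;
\item[(iii)] $\Delta_{jl}\ge\Delta$ for any two different components selected in the training set.
\end{enumerate}

\begin{theorem}\label{thm:robust}
In case (L), let the measurements follow \eqref{eq:model} with any law of $a$. If $\eta\le\Delta\Lambda^{-8}$, the learner with $\tau=6r\eta$ satisfies
\[
\Pb\Big(\Ecal\cap\big\{\|\phi(m)-\Tik(m)\|>\Lambda^2\eta\big\}\Big)\le\frac{k(d+2)}{n+1}+\delta.
\]
\end{theorem}

\begin{remark}
Thus $O(\log(\Lambda/\Delta))$ correct decimal places suffice. A small gap $\Delta$ costs digits, but it costs no samples.
\end{remark}

\subsection{Bayesian regularized data}
We may assume that the densities $\varphi_j$ are distinct. Indeed, before the data are generated, components with the same $\varphi_j$ can be merged into one Gaussian by taking weighted averages of their $\nu_j$ and $\Sigma_j$. This changes neither the law of $m$ nor $\CM$.

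For $\Scal_{\rm rand}$ we replace Step 3 by a soft gate. By \eqref{eq:residual}, the map $m\mapsto m-A\hat T_j(m)$ estimates $C_j^{-1}$, through the symmetric part of its linear term, and $C_j^{-1}A\nu_j$, through its constant term. Let $\hat\varphi_j$ be the resulting Gaussian density and $n_j$ the size of group $j$. Output $\phi=\sum_j\hat p_j\hat T_j$, where $\hat p_j\propto n_j\hat\varphi_j$ and the sum is over kept groups. We measure the error against the spread $W(m)=\max_{j,l}\|T_j(m)-T_l(m)\|$, with $0/0=0$.

\begin{theorem}\label{thm:rand}
For every Gaussian mixture prior and every $n>kd$, this learner with $\tau=0$, trained on $\Scal_{\rm rand}$, satisfies
\[
\E\,\frac{\|\phi(m)-\CM(m)\|^2}{W(m)^2}\le\frac{8k(d+1)}{n}.
\]
Suppose further that $\|C_j\|\le r^2$ and $\|A\nu_j\|\le r$ for all $j$, and that $\eta\le\Delta\Lambda^{-8}$. Then on $\Ecal$, outside an event of probability $\delta$, using inexact labels and $\tau=6r\eta$ changes $\phi(m)$ by at most $O(\Lambda^7\eta)(1+W(m))$.
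\end{theorem}

Conditional-mean labels blend the components, so they satisfy reciprocity only approximately. This is enough when the overlap is small.

\begin{theorem}\label{thm:cm}
Choose $r\ge1$ with $\Pb(\|m\|>r)\le\delta/(n+1)$, and put $W_r=\max_{m\in B_r}\max_{j,l}\|T_j(m)-T_l(m)\|_A$. Suppose that
\[
\eta\le\Lambda^{-9},\qquad \kappa\le\frac{\delta\eta}{2(n+1)(1+W_r)},
\]
and that each label is within $\eta/2$ of $\CM(m_i)$ in $\|\cdot\|_A$. The learner of Section~\ref{sec:method} with $\tau=6r\eta$ satisfies
\[
\Pb\big(\|\phi(m)-\CM(m)\|>2\Lambda^2\eta\big)\le\frac{k(d+2)}{n+1}+3\delta.
\]
\end{theorem}
\begin{proof}
By Markov's inequality, with probability at least $1-2\delta$ all $n+1$ measurements lie in $B_r$ and satisfy $1-\max_jp_j\le\eta/(2+2W_r)\le1/4$. At these points $\|\CM-\Tik\|_A\le\eta/2$. If two of them select $j\ne l$, then $\log(p_j/p_l)$ is at least $\log3$ at one and at most $-\log3$ at the other. By \eqref{eq:logodds}, $\Delta_{jl}\ge1/r$. Hence $\Ecal$ holds with $\Delta=1/r$, and Theorem~\ref{thm:robust} applies.
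\end{proof}

\begin{remark}
One has $\kappa\le\sum_{j<l}\int\sqrt{\varphi_j\varphi_l}$. For a common covariance, it therefore suffices that the Mahalanobis distances between the means $A\nu_j$ be a large multiple of the square root of the logarithm of the problem parameters.
\end{remark}

\section{Computational hardness analysis}\label{sec:hard}
We use the continuous learning with errors (CLWE) problem. As is customary for it, we suppress the rounding of real numbers to polynomially many digits.

\begin{assumption}[CLWE]\label{ass:clwe}
Let $\sqrt d\le\gamma\le d^{O(1)}$ and $d^{-O(1)}\le\beta\le1/3$. Draw a hidden unit vector $w\in\R^d$ uniformly at random. A CLWE sample is $(u,\ \gamma\ip wu+\beta\zeta\bmod1)$, with independent $u\sim\Ncal(0,I_d)$ and $\zeta\sim\Ncal(0,1)$. In a null sample the second entry is uniform and independent of $u$. Every randomized polynomial-time algorithm distinguishes independent CLWE samples from null samples with advantage $o(1)$.
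\end{assumption}

\citet{BRST} proved that an efficient distinguisher would give an efficient quantum algorithm for the worst-case lattice problems GapSVP and SIVP with polynomial approximation factors. Their parameters are $\sqrt{2\pi}$ times ours. \citet{GVV} gave a classical reduction from ordinary learning with errors.

\subsection{A family of priors}
Let $A\in\R^{d\times d_a}$ be any polynomial-time computable sequence of matrices of rank $d<d_a$ such that $d_a$, $\|A\|$ and $\|A^+\|$ are at most $d^{O(1)}$. Inpainting a single pixel is an example. Fix a unit vector $a_0\in\ker A$ and put
\[
\gamma=2\sqrt d,\quad \theta=1/d,\quad \Gamma^2=\gamma^2+\theta^2,\quad M=2d^{3/2},\quad s=\sqrt{M^2-1},\quad H=d^3\|A^+\|.
\]
Let $\chi$ be the $1$-periodic function equal to $1$ on $[0,\frac12)$ and to $-1$ on $[\frac12,1)$.

\begin{definition}[Hard Priors]
For a unit vector $w$ and $N\in\{1,d^2\}$, draw $z$ from the grid $\frac1{2N}\Z\cap[-d,d]$ with probabilities $\pi_z\propto\nd_\Gamma(z)$. Then draw
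\begin{equation}\label{eq:prior}
u\sim\Ncal\Big(\frac{\gamma z}{\Gamma^2}w,\ I-\frac{\gamma^2}{\Gamma^2}ww^\top\Big),\qquad a=sA^+u+H\chi(z)a_0 .
\end{equation}
The law $\mu_{w,N}$ of $a$ is a mixture of $k=4Nd+1$ Gaussians with a common covariance.
\end{definition}

For $N=1$ these are the ``parallel pancakes'' of \citet{DKS}, with alternating labels as in \citet{BLPR} and \citet{Tiegel}. Our reduction for implicit data is a form of the rejection sampling of \citet{BRST}. For $N=d^2$ the components are so dense that the conditional mean reduces to a periodic function of one hidden direction. The reduction then follows the idea of \citet{SZB} for periodic neurons.

\subsection{Separation of the training sets}
Define the \emph{relative risk} of a learner as $\E\|\phi(m)-a\|^2/\E\|a\|^2$. The expectation is over a uniformly random hidden $w$, the training set and a test pair. The zero map has relative risk $1$. We say that labels have \emph{accuracy} $d^{-\alpha}$ if independent $\Ncal(0,d^{-2\alpha}I)$ errors are added to them, which models Monte Carlo error.

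\begin{theorem}\label{thm:sep}
For the priors $\mu_{w,N}$, the following hold as $d\to\infty$.
\begin{enumerate}
\item[(i)] For both values of $N$, the maps $\Tik$ and $\CM$ have relative risk $o(1)$. For $N=1$, $\kappa=O(e^{-cd})$.
\item[(ii)] Let $\alpha$ be a sufficiently large constant, and use $n=kd^2$ labels of accuracy $d^{-\alpha}$. With outputs projected onto $B_{2H}$, our polynomial-time learners attain relative risk $o(1)$ from $\Scal_{\rm Tik}$ and from $\Scal_{\rm rand}$ for both values of $N$, and from $\Scal_{\rm CM}$ for $N=1$.
\item[(iii)] Under Assumption~\ref{ass:clwe}, for both values of $N$, every polynomial-time learner trained on $\Scal_{\rm imp}$ has relative risk at least $1-o(1)$.
\item[(iv)] Under Assumption~\ref{ass:clwe}, for $N=d^2$ and every constant $\alpha$, every polynomial-time learner trained on $\Scal_{\rm CM}$ with accuracy $d^{-\alpha}$ has relative risk at least $1-o(1)$.
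\end{enumerate}
\end{theorem}

\begin{remark}
Parts (iii) and (iv) cover every architecture, loss and optimizer. By (i), the four kinds of labels agree up to a vanishing relative error. For $N=d^2$, the real-analytic target $\CM$ cannot be learned from its own values, whereas the discontinuous target $\Tik$ can. The advantage of regularized data here comes from the optimality conditions that the labels satisfy.
\end{remark}

\begin{remark}
Our learner uses the forward model and is not gradient descent on the square loss. In fact, the population square losses of $\Scal_{\rm imp}$, $\Scal_{\rm CM}$ and $\Scal_{\rm rand}$ differ only by constants. The lower bounds concern worst-case mixtures. We do not settle the cost of learning overlapping mixtures from $\Scal_{\rm CM}$ when $A$ is injective and well conditioned, or when the labels are exact.
\end{remark}

\section{Appendix}
\subsection{General position and small-ball estimates}
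If $G_j=G_l$, then $V_j=V_l$, so one of the two components is never selected by $\iota$ and may be deleted. We therefore assume that the maps $G_j$ are distinct. Write $X_j(m)=m$ in case (L) and $X_j(m)=T_j(m)$ in case (N).

\begin{lemma}\label{lem:generic}
The minimizer $T_j(m)$ is unique for almost every $m$. If $m$ has a density, so does $X_j(m)$. For $j\ne l$, every level set of $V_j-V_l$ is Lebesgue null.
\end{lemma}
\begin{proof}
In case (L) the first two claims are clear, and $V_j-V_l$ is a nonconstant polynomial. Consider case (N), where minimizers exist by coercivity. The finite function $\frac12\|m\|^2-V_j(m)$ is a supremum of affine functions, and $f(a)$ is a subgradient for each minimizer $a$. It is differentiable almost everywhere, and there $f(a)=m-\nabla V_j(m)$. Injectivity of $f$ gives uniqueness.

By \eqref{eq:adjoint}, $T_j(m)=a$ implies
\[
m=f(a)+Df(a)\big(Df(a)^\top Df(a)\big)^{-1}\nabla q_j(a)+U(a)y
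\]
for some $y\in\R^{d-d_a}$, where the columns of $U(a)$ form a local $C^1$ basis of $\ker Df(a)^\top$. The right side is a $C^1$ function of $(a,y)\in\R^d$, so it maps null sets to null sets. Countably many such charts suffice. Hence the preimage under $T_j$ of a null set is null, which is the second claim.

The function $V_j-V_l$ is locally Lipschitz, so its gradient vanishes almost everywhere on a level set. At almost every point of that set we thus have $f(T_j(m))=f(T_l(m))$, and so $T_j(m)=T_l(m)$. By \eqref{eq:adjoint}, $T_j(m)$ then lies in the null set $\{G_j=G_l\}$. The preimage of this set is null.
\end{proof}

The next lemma is an elementary estimate of the type proved by \citet{CW}.

\begin{lemma}\label{lem:small}
Let $Q$ be a polynomial of degree at most two. Let $\mathcal K$ be a compact convex set of diameter at most $\ell$, where $\ell\ge1$, and suppose $\max_{\mathcal K}\|\nabla Q\|\ge\Delta$. If $X$ is the sum of a standard Gaussian vector and an independent random vector, then
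\[
\Pb(X\in\mathcal K,\ |Q(X)|\le t)\le3\sqrt{\ell t/\Delta}.
\]
\end{lemma}
\begin{proof}
We may assume $t\le\Delta$. Let $S$ be the Hessian of $Q$. If $\|S\|\ge\Delta/(2\ell)$, consider lines parallel to an eigenvector whose eigenvalue has modulus $\|S\|$. On each such line, $\{|Q|\le t\}$ has length at most $4\sqrt{t/\|S\|}\le4\sqrt{2\ell t/\Delta}$.

Otherwise $\nabla Q$ varies by at most $\Delta/2$ on $\mathcal K$, so the derivative in some fixed direction is at least $\Delta/2$ throughout $\mathcal K$. Each line in this direction meets $\mathcal K\cap\{|Q|\le t\}$ in length at most $4t/\Delta$.

In either case, condition on everything except the Gaussian coordinate along the line, whose density is at most $1/\sqrt{2\pi}$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:tik}}
\paragraph{Grouping and interpolation.}
Fix distinct samples $i,i',i''$ and indices $j,j',j''$ that are not all equal. By Lemma~\ref{lem:generic}, the vector $(X_j(m_i),X_{j'}(m_{i'}),X_{j''}(m_{i''}))$ has a density. By Lemma~\ref{lem:rec}, the corresponding polynomial $\omega$ is almost surely nonzero there. There are finitely many such choices. So, almost surely, three samples are joined exactly when their labels come from the same component, \emph{whatever rule selects the components}.

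Similarly, any $D+1$ of the points $x_i$ are almost surely affinely independent. Step 2 therefore recovers $T_j$ for each component selected at least $D+1$ times. It gives $\hat V_j=V_j$ in case (N). In case (L) it gives $\hat V_j=V_j-V_j(0)$, because $V_j(m)-V_j(0)=\ip{m}{\nabla V_j(m/2)}$ for a quadratic.

\paragraph{Offsets.}
The true offsets $b_j^*=c_j+V_j-\hat V_j$ are constants satisfying $b_l^*\ge b_j^*+E_{jl}$. Hence no cycle has positive weight. It follows that $b_l$ is the largest weight of any walk ending at $l$. In particular $b_l\ge b_j+E_{jl}$, that is,
\begin{equation}\label{eq:consistent}
\hat V_j(m_i)+b_j\le\hat V_l(m_i)+b_l\qquad\text{for all kept }j,l\text{ and all }i\text{ in group }j.
\end{equation}
Add a source with an edge of weight zero to each vertex, and take a longest-path tree. Without the source, it is a forest of at most $k-1$ edges whose paths realize all the $b_l$.

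\paragraph{Generalization.}
We use the leave-one-out argument \citep{HLW}. Run the learner on $n+1$ samples. For each edge $j\to l$ of the forest, mark one sample attaining $E_{jl}$. Also mark every sample whose component is selected at most $D+1$ times. At most $k(D+2)$ samples are marked.

Remove an unmarked sample $i$ and run the learner again. The kept components and the functions $\hat T_j,\hat V_j$ are unchanged. No edge weight increases, and the forest weights stay the same, so $b$ is unchanged. By \eqref{eq:consistent}, the component $\iota(m_i)$ has minimal score at $m_i$. The second run is independent of $m_i$, so a tie has probability zero by Lemma~\ref{lem:generic}.

Thus, almost surely, at most $k(D+2)$ of the $n+1$ leave-one-out runs choose a wrong component. These runs all have the same failure probability, whence
\begin{equation}\label{eq:index}
\Pb\big(\text{the gate does not choose }\iota(m)\big)\le\frac{k(D+2)}{n+1}.
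\end{equation}

\paragraph{Lower bound.}
Fix distinct points $\bar x_1,\dots,\bar x_k\in\R^d$ and a unit vector $a_0\in\ker A$. Draw independent standard Gaussian vectors $y_j\in\R^{d+1}$. Let $c_j=0$, and let $\Ncal(\nu_j,\Sigma_j)$ be the law, given $y_j$, of
\[
A^+x+\ip{y_j}{(1,x)}\,a_0,\qquad x\sim\Ncal(\bar x_j,I).
\]
Then $T_j(m)$ is this expression at $x=(m+\bar x_j)/2$, and $V_j(m)=\frac14\|m-\bar x_j\|^2$. So the cells $\{\iota=j\}$ are Voronoi cells and do not depend on the $y_j$.

Choose a density giving mass $d/(2n)$ to each of the first $k-1$ cells. By Markov's inequality, each of them contains at most $d$ training points with probability at least $1/2$. If $m$ falls in such a cell, it almost surely lies outside the affine hull of those points. Then $\ip{a_0}{\Tik(m)}$ has a nondegenerate Gaussian law given $m$ and the data, and any learner errs almost surely. The failure probability, averaged over the $y_j$, is therefore at least $(k-1)d/(4n)$. Some choice of the $y_j$ attains this bound. \qed

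\subsection{Proof of Theorem \ref{thm:robust}}
We compare the actual run, marked by tildes, with the run that uses exact labels and $\tau=0$ at the same measurements. All bad events below are intersected with $\Ecal$.

\paragraph{Step 1: the groups agree.}
The label errors change each test statistic by at most $3\cdot2r\eta=\tau$. So triples from one component are joined, and any other triple is joined only if its exact statistic has modulus at most $12r\eta$.

Fix three samples and three indices, two of which satisfy $\Delta_{jl}\ge\Delta$. By Lemma~\ref{lem:rec} and \eqref{eq:residual}, the corresponding $\omega$ has $\max\|\nabla\omega\|\ge\Delta$ on $B_r^3$, a set of diameter at most $4r$. By Lemma~\ref{lem:small} and a union bound, a false join has probability at most
\[
3n^3k^3\sqrt{48r^2\eta/\Delta}\le21n^3k^3r\Lambda^{-4}\le\delta/3.
\]

\paragraph{Step 2: the interpolants are close.}
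Let $P_j$ be the probability that $j$ is selected. Except with probability $\delta/6$, no component with $P_j<\delta/(6nk)$ occurs in the training set.

For any other $j$, extend the sample indefinitely. The first $d+1$ measurements selecting $j$ are independent draws from the conditional law. Because of the Gaussian noise, this law gives mass at most $\rho/P_j$ to the $\rho$-neighborhood of any hyperplane. Take $\rho=\delta^2/(36nk^2(d+1))$. Except with total probability $\delta/6$, every interpolation node is at distance at least $\rho$ from the affine hull of the other $d$ nodes in its group.

These hulls meet $B_r$, so all barycentric coordinates are bounded by $2r/\rho$ on $B_r$. Hence, for every kept $j$,
\begin{equation}\label{eq:interp}
\max_{m\in B_r}\|\tilde T_j(m)-T_j(m)\|_A\le\eta_1:=2(d+1)r\eta/\rho\le\Lambda^2\eta.
\end{equation}

\paragraph{Step 3: the gates agree.}
By \eqref{eq:interp}, $|\tilde V_j-\hat V_j|\le r\eta_1$ on $B_r$. The edge weights thus change by at most $2r\eta_1$, the offsets by at most $2(k-1)r\eta_1$, and the scores by at most $2kr\eta_1$. The two gates agree at $m$ unless two exact scores are within $4kr\eta_1$ of each other.

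Given the training measurements, the difference of two exact scores is a fixed quadratic with gradient $-A(T_j-T_l)$. By Lemma~\ref{lem:small} on $B_r$, a near tie has probability at most
\[
3k^2\sqrt{8kr^2\eta_1/\Delta}\le9k^{5/2}r\Lambda^{-3}\le\delta/3.
\]
The exceptional probabilities sum to $\delta$. The theorem now follows from \eqref{eq:index} and \eqref{eq:interp}. \qed

\subsection{Proof of Theorem \ref{thm:rand}}
\paragraph{Exact labels.}
The grouping argument for Theorem~\ref{thm:tik} allows any selection rule. So $T_j$ and $\varphi_j$ are recovered exactly whenever the count $n_j=\#\{i:J_i=j\}$ exceeds $d$. Since $n>kd$, some count does. Put $\hat\pi_j=n_j/n$ if $n_j>d$, and $\hat\pi_j=0$ otherwise.

Each $n_j$ is binomial with parameters $n$ and $\pi_j$, so
\[
\E\big(\sqrt{\pi_j}-\sqrt{n_j/n}\big)^2\le\frac{\E(\pi_j-n_j/n)^2}{\pi_j}\le\frac1n.
\]
Also $(\sqrt{n_j/n}-\sqrt{\hat\pi_j})^2\le d/n$. Hence $\E(\sqrt{\pi_j}-\sqrt{\hat\pi_j})^2\le2(d+1)/n$.

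Let $y(m)=(\sqrt{\pi_j\varphi_j(m)})_j$, and define $\hat y$ likewise from $\hat\pi$. Then $\sqrt p=y/\|y\|$ and $\sqrt{\hat p}=\hat y/\|\hat y\|$, so
\[
\frac{\|\phi-\CM\|}{W}\le\tfrac12\|p-\hat p\|_1\le\|\sqrt p-\sqrt{\hat p}\|\le\frac{2\|y-\hat y\|}{\|y\|}.
\]
The density of $m$ is $\|y\|^2$. Squaring and integrating gives the bound $4\sum_j(\sqrt{\pi_j}-\sqrt{\hat\pi_j})^2$, whose expectation is at most $8k(d+1)/n$.

\paragraph{Inexact labels.}
Steps 1 and 2 in the proof of Theorem~\ref{thm:robust} apply unchanged, with $P_j=\pi_j$. So the groups agree and \eqref{eq:interp} holds. Write $S=C_j^{-1}$ and $b=SA\nu_j$. Up to a constant independent of $j$,
\[
\log\varphi_j(m)=-\tfrac12\ip m{Sm}+\ip bm-\tfrac12\ip b{S^{-1}b}+\tfrac12\log\det S.
\]
Here $\|b\|\le r$ and $\|S^{-1}\|\le r^2$. By \eqref{eq:interp}, $\|\tilde S-S\|\le\eta_1/r$ and $\|\tilde b-b\|\le\eta_1$. Since $r\eta_1\le1/2$, the matrix $\tilde S$ is positive definite and $\|\tilde S^{-1}-S^{-1}\|\le2r^3\eta_1$.

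Thus $\log\varphi_j$ changes by $O(dr^5\eta_1)=O(\Lambda^7\eta)$ on $B_r$, and the gate changes by $O(\Lambda^7\eta)$ in total variation. The output changes by at most $\eta_1+O(\Lambda^7\eta)W(m)$. \qed

\subsection{Proof of Theorem \ref{thm:sep}}
\paragraph{The posterior.}
Consider the Gaussian \emph{reference model}
\[
u\sim\Ncal(0,I_d),\qquad z=\gamma\ip wu+\theta\zeta,\qquad m=su+\xi,
\]
with independent standard Gaussian $\zeta$ and $\xi$. Here $z\sim\Ncal(0,\Gamma^2)$, and the law of $u$ given $z$ is the one in \eqref{eq:prior}. Since $Aa=su$, the prior model is obtained by restricting the joint density of the reference model to grid values of $z$ and normalizing.

Put
\[
v=m/M,\qquad \gamma'=\gamma s/M\in[\sqrt d,2\sqrt d],\qquad \theta'=\sqrt2/d,\qquad \psi=\gamma'\ip wv.
\]
In the reference model $v$ is standard Gaussian, and $u$ given $v$ has law $\Ncal(sv/M,M^{-2}I)$. Since $\gamma/M=\theta$, the variable $z$ given $v$ has law $\Ncal(\psi,\theta'^2)$. Under the prior, therefore,
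\begin{equation}\label{eq:joint}
\text{the density of }(v,z)\text{ is proportional to }e^{-\|v\|^2/2}\,\nd_{\theta'}(z-\psi).
\end{equation}
So $\Tik$ selects the grid point $\hat z$ nearest to $\psi$. By \eqref{eq:logodds}, for grid points $z\ne z'$ and all $m$,
\begin{equation}\label{eq:gap}
\|A(T_z(m)-T_{z'}(m))\|=\frac{\gamma'|z-z'|}{M\theta'^2}\in\Big[\frac1{8d},\,d^2\Big].
\end{equation}
Since $T_z=A^+AT_z+H\chi(z)a_0$, we get $W\le3H$. Finally, $a_0$ is orthogonal to the range of $A^+$ and $\E\|u\|^2\le2d$. Hence $\|a\|\ge H$ and $\E\|a\|^2=H^2(1+O(d^{-2}))$.

\paragraph{Part (i).}
Given $z$, the variable $\psi-z$ is Gaussian with mean $-\theta'^2z/\Gamma^2=O(d^{-2})$ and variance at most $\theta'^2$. So $|\psi-z|\le d^{-1/2}$ except with probability $O(e^{-cd})$.

For $N=1$ and large $d$ this forces $\hat z=z$, so $\kappa=\Pb(\hat z\ne z)=O(e^{-cd})$. For $N=d^2$ it forces $|\hat z-z|\le2d^{-1/2}$. Then $\chi(\hat z)=\chi(z)$ unless $z$ is within $2d^{-1/2}$ of $\frac12\Z$. That event has probability $O(d^{-1/2})$, since $\nd_\Gamma$ varies by a bounded factor on unit subintervals of $[-d,d]$.

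Because $AT_z(m)=\E[Aa\mid m,z]$, we have $\E\|AT_z(m)-Aa\|^2\le\E\|\xi\|^2=d$. Together with \eqref{eq:gap}, this gives
\[
\E\|\Tik(m)-a\|^2\le O(d^4)\|A^+\|^2+4H^2\,\Pb(\chi(\hat z)\ne\chi(z))=o(H^2).
\]
The conditional mean has no larger risk.

\paragraph{Part (ii).}
Take $\delta=1/d$, $r=d^3$, $\Delta=1/(8d)$ and $\eta=d^{1-\alpha}\sqrt{d_a}\,(1+\|A\|)$. We have $\|C_z\|\le M^2\le r^2$ and $\|A\nu_z\|\le d^2$. Outside an event of exponentially small probability, all measurements lie in $B_r$ and all label errors are at most $\eta/2$ in $\|\cdot\|_A$. The gap condition holds by \eqref{eq:gap}.

The quantities $\Lambda$, $W_r$ and $1/H$ are bounded by polynomials in $d$ that do not depend on $\alpha$. For large $\alpha$ we thus have $\eta\le\Lambda^{-9}\le\Delta\Lambda^{-8}$ and $\Lambda^7\eta=o(\min\{1,H\})$. Apply Theorem~\ref{thm:robust}, Theorem~\ref{thm:rand}, or, for $N=1$, Theorem~\ref{thm:cm}. Combined with part (i), each gives $\|\phi(m)-a\|/H\to0$ in probability. Since $\|a\|^2/H^2\to1$ in $L^1$, projection onto $B_{2H}$ upgrades this to convergence in mean square.

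\paragraph{From risk to correlation.}
For any learner, let $\hat y(m)$ be $\ip{a_0}{\phi(m)}/H$ clipped to $[-1,1]$. Then
\[
\|\phi(m)-a\|^2\ge H^2(\hat y-\chi(z))^2\ge H^2(1-2\hat y\chi(z)).
\]
For parts (iii) and (iv) it therefore suffices to show that $\E[\hat y\chi(z)]=o(1)$. Let $n\le d^{O(1)}$ be the learner's sample size. We enforce its time bound on all inputs.

\paragraph{Part (iii).}
CLWE samples with parameters $(\gamma,\theta)$ are pairs $(u,z\bmod1)$ from the reference model. Put $\varepsilon=1/((n+1)d^3)$. Keep a sample if $z$ is within $\varepsilon$ of a point $\bar z\in\frac1{2N}\Z$. Both this test and $\chi(\bar z)$ depend only on $z\bmod1$. From a kept sample form
\[
a=sA^+u+H\chi(\bar z)a_0,\qquad m=su+\xi,
\]
with fresh noise $\xi$.

For $|\bar z|\le d$, the density of $z$ on the window around $\bar z$ equals $\nd_\Gamma(\bar z)e^{O(\varepsilon)}$. Also $\Pb(|z|>d)=O(e^{-cd})$. So a sample is kept with probability at least $c\varepsilon$, and the law of the kept $\bar z$ is within $O(\varepsilon)$ of $\pi$ in total variation.

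The laws of $u$ given $z$ and given $\bar z$ differ by a shift of at most $\gamma\varepsilon/\Gamma^2$ along $w$. The standard deviation in that direction is $\theta/\Gamma$, so their total variation distance is at most $\varepsilon/\theta=d\varepsilon$. Hence $n+1$ kept pairs are jointly within $O(d^{-2})$ of $n+1$ implicit pairs for $\mu_{w,N}$. Polynomially many samples yield that many kept pairs with probability $1-o(1)$, under the null law as well.

Train on $n$ pairs, evaluate at the last, and accept with probability $(1+\hat y\chi(\bar z))/2$. On CLWE samples the acceptance probability is $\frac12+\frac12\E[\hat y\chi(z)]+o(1)$. On null samples the last sign $\chi(\bar z)$ is uniform and independent of $\hat y$, so the acceptance probability is $\frac12+o(1)$. Assumption~\ref{ass:clwe} gives $\E[\hat y\chi(z)]=o(1)$.

\paragraph{Part (iv).}
Let $N=d^2$. With sums over the whole grid $\frac1{2N}\Z$, define
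\[
F(t)=\frac1{2N}\sum_z\nd_{\theta'}(z-t),\qquad h(t)=\frac1{2NF(t)}\sum_z\chi(z)\,\nd_{\theta'}(z-t).
\]
The function $h$ does not depend on $w$ and can be evaluated in polynomial time. It satisfies $|h|\le1$ and $h(t+\frac12)=-h(t)$. Its derivative is $\theta'^{-2}$ times the covariance of $\chi(z)$ and $z$ under the normalized weights $\nd_{\theta'}(z-t)$, so $|h'|=O(d^2)$. By Poisson summation,
\[
F(t)=1+2\sum_{l\ge1}e^{-16\pi^2d^2l^2}\cos(4\pi Nlt).
\]
Thus $F=1+O(e^{-d^2})$ and $F'=O(e^{-d^2})$.

Let $F_d\le F$ be the sum restricted to $|z|\le d$. For $|t|\le d/2$, this restriction changes $F$, $F'$ and $h$ by $O(e^{-d^2})$. By \eqref{eq:joint}, the density of $v$ is proportional to $e^{-\|v\|^2/2}F_d(\psi)$. The event $|\psi|\le d/2$ has standard Gaussian measure $1-O(e^{-cd})$. Hence the law of $v$ is within $O(e^{-cd})$ of $\Ncal(0,I_d)$ in total variation.

Averaging \eqref{eq:residual} with the weights $p_z$ shows that $A\CM(m)-m$ is the gradient of the log-density of $m$ (Tweedie's formula). That is,
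\[
A\CM(m)=(1-M^{-2})m+\frac{\gamma'}M\,\frac{F_d'(\psi)}{F_d(\psi)}\,w.
\]
On the event $|\psi|\le d/2$ we obtain $\E[\chi(z)\mid m]=h(\psi)+O(e^{-cd})$ and
\begin{equation}\label{eq:cmform}
\CM(m)=(1-M^{-2})A^+m+Hh(\psi)a_0+O(e^{-cd}).
\end{equation}

Now take CLWE samples $(v,t)$ with parameters $(\gamma',\beta)$, so that $t=\psi+\beta\zeta\bmod1$. Form the measurement $m=Mv$ and the label
\[
(1-M^{-2})A^+m+Hh(t)a_0+d^{-\alpha}\zeta',\qquad\zeta'\sim\Ncal(0,I_{d_a}).
\]
Two Gaussian laws with covariance $d^{-2\alpha}I$ have total variation distance at most $d^\alpha$ times the distance between their means. By \eqref{eq:cmform}, the simulated pair is therefore within $O(Hd^{2+\alpha}\beta+d^\alpha e^{-cd})$ of a pair from $\Scal_{\rm CM}$ with accuracy $d^{-\alpha}$. Choose $\beta=d^{-O(1)}$ so small that $n$ times this bound is $o(1)$ and $d^2\beta=o(1)$.

Train on $n$ simulated pairs, take one more sample $(v,t)$, and accept with probability $(1+\hat y(Mv)h(t))/2$. On CLWE samples the acceptance probability is
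\[
\tfrac12+\tfrac12\E\big[\hat y(m)\,\E[\chi(z)\mid m]\big]+o(1)=\tfrac12+\tfrac12\E[\hat y\chi(z)]+o(1),
\]
where the inner expectation is taken for fixed $w$. On null samples $h(t)$ has mean zero and is independent of $\hat y$, so the acceptance probability is $\frac12$. Assumption~\ref{ass:clwe} gives $\E[\hat y\chi(z)]=o(1)$. \qed

\end{document}
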